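# Teaching a Gaussian spin glass: the optimal learning rate from selected metastable states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the couplings of the Gaussian Sherrington–Kirkpatrick model on $N$ spins can be recovered from $\alpha N$ metastable states, when the states may be chosen with knowledge of the couplings. Taking $N\to\infty$ and then $\alpha\to\infty$, we prove that the best attainable teacher–student overlap satisfies $1-\rho=\exp[-(4\Sigma+o(1))\alpha]$, where $\Sigma=0.1992\ldots$ is the annealed complexity. The lower bound holds for every selection of states and every learning rule. It is matched by one training set that works for all consistent symmetric students whose operator norm is bounded relative to their root-mean-square row norm. The construction is an existence proof and is not claimed to be efficient.

## 1 Introduction

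A Hamiltonian determines its local minima. In the inverse problem the minima are given, and each of them imposes only a few inequalities on the couplings. One would like to know how much precision a given number of minima can deliver.

Kanter and Gotesdyner [1] asked whether spin systems with the same metastable states (MS) must have the same Hamiltonian. Kuva, Kinouchi and Caticha [2] made the question quantitative. They trained a student on $\alpha N$ MS of a $\pm1$ spin glass and studied learning curves of the form $1-\rho\approx C\alpha^{-2x}$. An approximation with independent examples gave $x=1/2$ for the Hebb rule and $x=1/4$ for the perceptron. In their spin-glass simulations the perceptron had $x\approx0.31$ and the Hebb rule stalled. Later work has treated equilibrium samples [3,4] and approximately stationary distributions of Markov chains [5], which are different kinds of data.

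For a single perceptron, examples chosen near the decision boundary improve learning and can make the error decay exponentially [6–8]. A spin glass does not offer this freedom directly. An example must be stable at all $N$ sites at once, and there are only about $e^{\Sigma N}$ such states [9,10].

We show that, for Gaussian couplings, this count sets the exact limit. Selected MS turn the power law into an exponential of rate $4\Sigma$, and no selection or algorithm has a better rate. The student needs no code agreed with the teacher. As in the teaching model of [11], it only has to fit the examples, here subject to a bound on its operator norm. We know of no earlier determination of this rate.

## 2 Selected examples in a Spin Glass System

The teacher $B$ is symmetric with zero diagonal, and its entries $B_{ij}$, $i<j$, are independent $N(0,1/N)$. The energy of $s\in\{\pm1\}^N$ is $H(s)=-\frac12s\cdot Bs$. The state is *metastable* if all stabilities $h_i(s)=s_i(Bs)_i$ are nonnegative.

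We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $P_V$ for the projection on a subspace $V$, and $t_\pm=\max(\pm t,0)$. As in [2], a student $J$ with rows $J_i$ is scored by
$$\rho=\frac1N\sum_i\frac{J_i\cdot B_i}{|J_i|\,|B_i|},$$
where a zero row contributes zero.

A *learning rule* is any map from lists of states to matrices. A student is *consistent* with a list if it is nonzero, symmetric, has zero diagonal, and has every listed state as an MS. Put
$$\kappa(J)=N\|J\|^2/\|J\|_F^2 .$$
For the teacher, $\kappa(B)\to4$.

Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. Let $\theta=0.5060\ldots$ solve $\varphi(\theta)=\theta\Phi(\theta)$. The complexity is
$$\Sigma=\max_t\big[\log 2\Phi(t)-t^2/2\big]=\log2\Phi(\theta)-\theta^2/2=0.1992\ldots$$
"With high probability" and $o(\cdot)$ refer to $N\to\infty$ with all other parameters fixed. We ignore integer roundings of multiples of $N$.

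## 3 Results

**Theorem 1 (lower bound).** *There is an absolute constant $c>0$ with the following property. Fix $\alpha\ge1$ and a learning rule. With high probability, every list of at most $\alpha N$ MS of $B$ gives*
$$1-\rho\ge c\,\alpha^{-3}e^{-4\Sigma\alpha}.$$

This includes lists produced by relaxation from random initial states. It also covers randomized rules, by conditioning on their randomness.

**Theorem 2 (construction).** *For every $\varepsilon>0$ and every fixed $\alpha\ge\alpha_0(\varepsilon)$, with high probability $B$ has a list of at most $\alpha N$ MS for which every consistent student satisfies*
$$1-\rho\le\kappa(J)\,e^{-(4\Sigma-\varepsilon)\alpha}.$$

The rule that returns a consistent student of least $\kappa$ has $\kappa(J)\le\kappa(B)$. Hence the optimal exponential rate is exactly $4\Sigma=0.7969\ldots$. Asymptotically, each further binary digit of the couplings costs $N\log2/(2\Sigma)\approx1.74N$ states.

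A rough count suggests the construction. Forcing $\delta N$ stabilities to be of size $\tau$ costs entropy $\delta N\log(1/\tau)$, so one can afford $\tau\approx e^{-\Sigma/\delta}$. Each such state gives $\delta N$ approximate equations for $N^2/2$ unknowns. Thus $\alpha\approx1/(2\delta)$ and $\tau^2\approx e^{-4\Sigma\alpha}$. The student sees only inequalities, however, and there is almost no redundancy to spare. Sections 4 and 5 overcome this by controlling the magnetization of the examples.

**Proof of Theorem 1.** Let $d=N(N-1)/2$ and $a=\alpha^{-3/2}$. Call $s$ *nearly stable* if $|h(s)_-|\le a\sqrt N$.

For fixed $s$, the vector $h(s)$ has the law of $\sqrt{1-2/N}\,(g+t\mathbf 1)$, with $g$ standard Gaussian and $t\sim N(0,1/(N-2))$ independent [10,12]. Also $\mathbb E_g e^{-\lambda(g_1+t)_-^2}\le\Phi(t)+\lambda^{-1/2}$. Markov's inequality with $\lambda=\alpha^2$ bounds the expected number of nearly stable states by
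$$2^Ne^{2\lambda a^2N}\,\mathbb E_t\big(\Phi(t)+\lambda^{-1/2}\big)^N\le e^{(\Sigma+C/\alpha)N}.$$
After increasing $C$, the teacher lies with high probability in the set $\mathcal G$ of matrices with norm at most 3 and at most $e^{(\Sigma+C/\alpha)N}$ nearly stable states.

Choose within $\mathcal G$ an $a$-net for the operator norm, of size at most $(7/a)^d$. If $\|B-B'\|\le a$, every MS of $B$ is nearly stable for $B'$. So the number of lists that can occur for any $B\in\mathcal G$ is at most
$$(7\alpha^{3/2})^d\,e^{(\Sigma\alpha+C)N^2}.$$

Each list determines a student, whose nonzero rows we normalize. With high probability $|B_i|=1+o(1)$ for all $i$. Then $1-\rho<r^2/4$ forces $B$ to be within Frobenius distance $r\sqrt N$ of this student. By the maximum of the Gaussian density and the volume of a ball, any fixed ball of that radius has probability at most $(3r)^d$. The union bound over lists tends to zero for $r=c\alpha^{-3/2}e^{-2\Sigma\alpha}$. ∎

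## 4 Marginal states with prescribed magnetization

Fix $\varepsilon\in(0,0.1)$. From now on $c,C>0$ may depend on $\varepsilon$ but on nothing else. For small $\delta$ put
$$\tau=e^{-(\Sigma-\varepsilon)/\delta}.$$
Let $Fm=(m,Bm)\in\mathbb R^{2N}$. For a set $I$ of sites, $\hat I$ denotes its two copies among these $2N$ coordinates. Vectors indexed by $I$ are extended by zero.

We use the following standard facts, which hold with high probability.

* **(F1)** $\|B\|\le3$, all $|B_i|=1+o(1)$, and $\|(B_{ij}^2-1/N)_{ij}\|=o(1)$. The off-diagonal entries of $FF^T$ are at most $N^{-1/3}$ in absolute value.
* **(F2)** For every set $T$ of coordinates, $\|(FF^T-\mathrm{Id})_{TT}\|\le C(|T|/N)^{1/3}$.

Fact (F2) is the usual restricted isometry estimate. It follows from the tails of $u\cdot Bu'$ and $|Bu|^2$ by a union bound over nets of sparse vectors.

Given $b>0$, a set $I$ with $|I|\le\delta N$, and $\sigma\in\{\pm1\}^I$, call $m$ *admissible* if
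$$(Fm)_{\hat I}=(\sigma,2\tau\sigma),\qquad |(Fm)_k|\le2b\quad(k\notin\hat I).$$

**Proposition.** *There is $b=b(\varepsilon)>0$ such that, for every small fixed $\delta$, the following holds with high probability. For all admissible $(I,\sigma,m)$ there is a law $\nu_m$ on states with $s_I=\sigma$ such that:*

*(a) every $s$ in its support has $|h(s)-\bar h|=o(\sqrt N)$ for some $\bar h\in[\tau,C]^N$ with $\bar h_i\le3\tau$ on $I$;*

*(b) if $\dim V\le\eta N$, then $\mathbb E_{\nu_m}|P_V(s-m)|^2\le(C\eta^{1/3}+o(1))N$.*

*The error terms are uniform. In particular $\|\mathbb E_{\nu_m}(s-m)(s-m)^T\|=o(N)$.*

Second moments for stable states were studied in [13,14], with numerical input. The inequality needed here can be proved by hand. Let $P(w,q)$ be the probability that two standard Gaussians of correlation $q$ are both at most $w$, and put
$$\psi(q)=\max_w\Big[-\frac{w^2}2+\frac{1+q}2\log\frac{P(w,q)}{\Phi(\theta)^2}\Big],\qquad \mathcal I(q)=\sum_\pm\frac{1\pm q}2\log(1\pm q).$$

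**Lemma 1.** *For $|q|<1$, $\ \theta^2+\psi(q)+\psi(-q)-\mathcal I(q)\le-q^2/100$.*

*Proof.* Mehler's expansion gives
$$r(q):=P(\theta,q)/\Phi(\theta)^2=1+\sum_{k\ge1}c_kq^k,$$
where $c_k\ge0$, $c_1=\theta^2$, $c_2=\theta^4/2$, and $c_*:=\sum c_k=1/\Phi(\theta)-1<0.442$.

By log-concavity, the function maximized in $\psi$ has second derivative at most $-1$. Its derivative at $w=\theta$ is $\theta D$, where
$$D=\frac Ur-1,\qquad U=(1+q)\frac{\Phi(\theta t)}{\Phi(\theta)},\qquad t=\sqrt{\frac{1-q}{1+q}}.$$
The tangent to $\Phi$ at $\theta$ gives $U\le1+(1-\theta^2)q$.

For $q\ge0$, the chord of $\Phi$ on $[0,\theta]$ and $t\ge1-q$ give $U\ge1+c_*q$. Since $1+\theta^2q\le r\le1+c_*q$, we obtain $0\le D\le(1-2\theta^2)q$. For $q<0$ we have $1+q\le U\le1+c_*q\le r\le1$, so $|D|\le|q|$.

Using $\log r\le r-1$, it follows that
$$\theta^2+\psi(q)+\psi(-q)\le(c_1+c_2)q^2+(c_*-c_1-c_2)q^4+\tfrac{\theta^2}2\big[1+(1-2\theta^2)^2\big]q^2 .$$
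The right side is at most $0.448q^2+0.154q^4$. Subtract $\mathcal I(q)\ge q^2/2+q^4/12+q^6/30$. ∎

**Proof of the Proposition.** Add an independent $N(0,2/N)$ diagonal to $B$. This changes $B$ by $o(1)$ in norm and makes it orthogonally invariant. We choose in turn $q_1<1$ close to 1, a large $M$, and small $b$ and $\delta$.

*Step 1: a weighted count.* Fix a nonrandom $m$ with $m_I=\sigma$ and $|m_j|\le2b$ off $I$. Let $P_m$ be the product law on states with mean $m$. Put
$$v=1-|m|^2/N,\qquad x=(s-m)/\sqrt v,\qquad y=Bx .$$

For $u$ near $\theta$, define $t(u)$ by $\mathbb E[g\mid -t(u)\le g\le M]=u$, where $g$ is standard Gaussian. For $M=\infty$ one would have $t(\theta)=\theta$. For finite $M$, therefore, $\gamma:=\theta-t(\theta)>0$. Write
$$t_j=t(\theta|x_j|),\qquad p_j=\mathbb P(-t_j\le g\le M),\qquad p_\tau=\mathbb P(|g|\le\tau).$$

Call $s$ *good* if $\big||x|^2/N-1\big|\le N^{-1/3}$ and
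$$|y_i|\le\tau\ \ (i\in I),\qquad -t_j\le s_jy_j-\theta|x_j|\le M\ \ (j\notin I).\tag{1}$$
Give a good state the weight
$$w(s)=P_m(s)\,e^{N\theta^2/2}\,p_\tau^{-|I|}\prod_{j\notin I}p_j^{-1},$$
give other states weight zero, and let $Z=\sum_sw(s)$.

The vector $y$ has the law of $|x|g/\sqrt N+\omega x$, with $\omega\sim N(0,1/N)$ independent of $g$. Restricting to $|\omega-\theta|\le1/N$ gives $\mathbb EZ\ge e^{-o(N)}$.

*Step 2: pairs.* Write $q=x\cdot x'/N$. We claim that
$$\mathbb E\sum_{s,s'}w(s)w(s')e^{cNq^2}\le e^{o(N)}(\mathbb EZ)^2.\tag{2}$$

Since $p_\tau\ge\tau/2$ and $\delta\log(1/\tau)=\Sigma-\varepsilon$, our choices make every weight at most $e^{-3\varepsilon N/4}$. For each $s$, at most $e^{\varepsilon N/4}$ states $s'$ have $|q|>q_1$. These pairs satisfy (2) when $c\le\varepsilon/4$.

Now let $|q|\le q_1$, $X=(x,x')$ and $Q=X^TX/N$. Comparing covariances in an orthonormal basis adapted to $X$ gives
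$$BX+XQ^{-1/2}AQ^{1/2}\ \overset{d}{=}\ G+XQ^{-1/2}WQ^{1/2}.$$
Here $G$ has independent $N(0,Q)$ rows. The $2\times2$ matrix $W$ is symmetric, with density proportional to $e^{-N\operatorname{Tr}W^2/2}$. The matrix $A$ is antisymmetric, with off-diagonal entry $N(0,1/2N)$. All of these are independent.

With probability at least $1/2$, the term containing $A$ has entries $O(N^{-1/2})$. We can thus drop it by widening the intervals in (1) by $o(1)$, at a cost $e^{o(N)}$. At the same cost we take the diagonal of $Q$ to be 1.

Given $W$, the sites are independent. On $I$ we have $x_i=x_i'=0$. Symmetrizing the Gaussian density in $y_i$ shows that such a site contributes at most $p_\tau^2e^{Cq^2}$.

For $j\notin I$, let $\pi_j$ be the probability of both conditions (1) for a Gaussian pair with covariance $Q$ and mean $(x_j,x_j')Q^{-1/2}WQ^{1/2}$. By Chernoff's bound, the expected weight of pairs with overlap in $[q,q+1/N]$ is at most
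$$\exp N\Big[\sup_W\Psi(q,W)+C\delta q^2+o(1)\Big],$$
where
$$\Psi=\theta^2-\tfrac12\operatorname{Tr}W^2+\inf_\lambda\Big[-\lambda q+\frac1N\sum_{j\notin I}\log\mathbb E_{P_m\otimes P_m}\frac{e^{\lambda x_jx_j'}\pi_j}{p_jp_j'}\Big].$$
Taking $\lambda=0$ shows that $W$ may be confined to a ball of absolute radius. This also justifies the uniformity of the $e^{o(N)}$ costs above.

The function $\Psi$ and its gradient vanish at $(0,\theta\,\mathrm{Id})$. Indeed, at that point $\pi_j=p_jp_j'$ and the optimal $\lambda$ is zero. By the definition of $t_j$, the derivatives of $\log\pi_j$ in its two means are $\theta x_j$ and $\theta x_j'$. Its derivative in the correlation is $\theta^2x_jx_j'$. The assertion follows from $\mathbb Ex_j=0$ and $\sum_j\mathbb Ex_j^2=N$.

As $M\to\infty$ and $b,\delta\to0$, the function $\Psi$ converges in $C^2$, uniformly in $m$, to
$$\Psi_0=\theta^2-\tfrac12\operatorname{Tr}W^2-\mathcal I(q)+\sum_\pm\frac{1\pm q}2\log\frac{\pi_\pm}{\Phi(\theta)^2}.$$
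Here $\pi_\pm$ are the orthant probabilities for $s_js_j'=\pm1$. The infimum in $\lambda$ preserves $C^2$ convergence because it is nondegenerate for $|q|\le q_1$.

The limit is strongly concave in $W$ and invariant under exchange of the replicas. Its maximizer therefore has eigenvectors $(1,\pm1)$. If the eigenvalues are $w_\pm$, then $\pi_\pm=P(w_\pm,\pm q)$. So $\max_W\Psi_0$ is the left side of Lemma 1, and the maximizer is $\theta\,\mathrm{Id}+O(q)$. Hence
$$\Psi_0\le-c\big(q^2+\|W-\theta\,\mathrm{Id}\|^2\big).$$
Taylor's formula for $\Psi-\Psi_0$ gives the same bound for $\Psi$, with $c/2$. This proves (2).

*Step 3: projections.* By (2), the Paley–Zygmund inequality and Markov's inequality, there is a set $\mathcal G_m$ of matrices, of probability at least $e^{-o(N)}$, on which $Z>0$ and $\nu=w/Z$ satisfies
$$\mathbb E_{\nu\otimes\nu}e^{cNq^2}\le e^{o(N)}.\tag{3}$$
In particular $\|\mathbb E_\nu xx^T\|\le N(\mathbb Eq^2)^{1/2}\le\iota_NN$ for some sequence $\iota_N\to0$.

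Let $\dim V\le\eta N$. Partition the values of $P_Vx$ into at most $(C/\eta)^{\eta N}$ cells of diameter $\eta^{1/6}\sqrt N$. The cells of mass below $(C/\eta)^{-\eta N}/N$ have total mass at most $1/N$. For any other cell, Jensen's inequality and (3) give
$$|\mathbb E[x\mid\text{cell}]|^2/N=\mathbb E[q\mid\text{both in the cell}]\le C\sqrt{\eta\log(C/\eta)}+o(1).$$
Thus (3) implies (b).

*Step 4: all magnetizations at once.* The use of nearly orthogonal replicas to obtain uniformity in $m$ is an idea of Subag [15]. Restrict the free coordinates of $m$ to a grid of mesh $\iota_N$. There are at most $(C/\iota_N)^N$ resulting triples $(I,\sigma,m)$.

By Gaussian concentration, the Frobenius distance from $B$ to $\mathcal G_m$ exceeds $\varrho$ with probability at most $e^{o(N)-\varrho^2N/8}$. Take $\varrho^2=C\log(1/\iota_N)$. With high probability, every grid point then has a matrix $\tilde B\in\mathcal G_m$ with $\|B-\tilde B\|_F\le2\varrho$. Its law $\nu$ satisfies
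$$\mathbb E_\nu|(B-\tilde B)x|^2\le4\varrho^2\iota_NN=o(N).$$
Condition $\nu$ on an event of probability $1-o(1)$ on which $|(B-\tilde B)x|=o(\sqrt N)$. This preserves (3).

For admissible $m$, let $\nu_m$ be the law of the nearest grid point. Then $Bs=Bm+\sqrt v\,\tilde Bx+o(\sqrt N)$. By (1), the first two terms give stabilities in $[\tau,3\tau]$ on $I$ and in $[\gamma/2-2b,M+2]$ elsewhere. Taking $b<\gamma/8$ proves (a). ∎

**Lemma 2.** *A state satisfying (a) is within $o(N)$ spin flips of an MS.*

*Proof.* By (a) and (F2), flipping a set $T$ raises the energy by at least $\big(2\tau-C(|T|/N)^{1/3}\big)|T|-o(N)$. This is at least $\tau|T|-o(N)$ while $|T|\le c\tau^3N$. Single-spin descent from the state therefore stops within distance $o(N)$. ∎

The next two lemmas supply admissible vectors. The first is a form of the dual certificate of Candès and Tao [16].

**Lemma 3.** *Let $w\in\mathbb R^N$ and $a\in\mathbb R^{\hat I}$ have norms at most $c\sqrt N$. Put $T=\{k\notin\hat I:|(Fw)_k|>b/2\}$. There is $w'$ with $(Fw')_{\hat I}=a$, with $|(Fw')_k|\le b$ off $\hat I$, and with*
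$$|w'-w|\le2|(Fw)_{\hat I}-a|+2|(Fw)_T|.$$

*Proof.* The set $T_0=T\cup\hat I$ has small density. Given $y\in\mathbb R^{2N}$, apply (F2) to $T_0$ together with the $c'N$ largest remaining coordinates of $y$. The rest of $y$ has norm at most $\|y_{T_0^c}\|_1/\sqrt{c'N}$. Hence
$$|y_{T_0}|\le2|F^Ty|+C\|y_{T_0^c}\|_1/\sqrt N .$$
By Hahn–Banach, each $z\in\mathbb R^{T_0}$ equals $(Fe)_{T_0}$ for some $e$ with $|e|\le2|z|$ and $\|(Fe)_{T_0^c}\|_\infty\le C|z|/\sqrt N$. Take $z=a-Fw$ on $\hat I$ and $z=-Fw$ on $T$, and put $w'=w+e$. ∎

Let $\ell$ be the least-norm solution of $(F\ell)_{\hat I}=(\sigma,2\tau\sigma)$. By (F2), the linear map $\sigma\mapsto\ell-\sigma$ has norm at most $C\delta^{1/3}$. Apply Lemma 3 to $w=\ell$, keeping its values on $\hat I$, and call the result $m_0=m_0(I,\sigma)$. Here $|T|\le C\delta N$, so (F2) also gives
$$|m_0-\sigma|\le C\delta^{1/3}\sqrt{\delta N}.\tag{4}$$

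**Lemma 4.** *The space $\mathcal L_I=\{\xi:(F\xi)_{\hat I}=0\}$ carries a symmetric random vector $\xi$ with $\|F\xi\|_\infty\le b$ such that, for every unit $u\in\mathcal L_I$, the variable $u\cdot\xi$ has variance at most $b^2$ and density at most $5/b$.*

*Proof.* On the allowed region take the density $e^{-f}\propto\prod_k\cos^2\big(\pi(F\xi)_k/2b\big)$. Then
$$\partial_u^2f=\frac{\pi^2}{2b^2}\sum_k(Fu)_k^2\sec^2\frac{\pi(F\xi)_k}{2b}.$$
The Brascamp–Lieb inequality gives the variance bound.

The marginal density of $(F\xi)_k$ is its own $\cos^2$ factor times an even log-concave function. Both decrease away from zero, so the expectation of $\sec^2$ is at most 2. Integration by parts gives $\mathbb E(\partial_uf)^2=\mathbb E\partial_u^2f\le10\pi^2/b^2$. The density of $u\cdot\xi$ is at most half its total variation, hence at most $\frac12\mathbb E|\partial_uf|\le5/b$. ∎

The vector $m_0+\xi$ is always admissible.

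## 5 The optimal training set

Put $K=\lceil1/\varepsilon\rceil$. Choose $\zeta$ small in terms of $\varepsilon$, and then $\delta$ small in terms of $\zeta$, with $1/\delta$ a multiple of $K$. Fix a teacher satisfying the conclusions of Section 4. All probabilities now refer to the choice of examples.

Each example $s^\mu$ is drawn from some $\nu_m$, with data $(I_\mu,\sigma^\mu)$. The student receives the nearby MS given by Lemma 2. For a trial row $u$, define
$$\operatorname{viol}_i(u)=\frac1N\sum_\mu(\sigma_i^\mu\,u\cdot s^\mu)_- .$$
The first stage confines each row to a set of small covering number. The much shorter second stage removes the remaining freedom.

**First stage.** Split the sites into $K$ equal layers, and each layer into blocks of size $\delta N$. Let $N_k$ be the number of sites in layers $k,\dots,K$.

Fix a block $I$ in layer $k$, and let $G$ be a power of two in $[|I|,2|I|)$. Using $|I|$ rows of a Hadamard matrix, choose $\sigma^1,\dots,\sigma^G\in\{\pm1\}^I$ with $\sum_g\sigma^g(\sigma^g)^T=G\,\mathrm{Id}_I$. Put $L=\lceil N_k/G\rceil$ and $L'=\lceil L^{3/4}\rceil$, so that $c/\delta\le L\le2/\delta$.

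For each $g$, with $m_0=m_0(I,\sigma^g)$, form a group as follows.

1. Draw $L$ independent *main* examples from $\nu_{m_0+\xi}$, each with a fresh $\xi$. Let $S$ be the sum of their vectors $s-m_0$.
2. Apply Lemma 3 to $w=-S/L'$ and $a=0$, obtaining $\xi'$. If $w$ is too long for the lemma, put $\xi'=0$.
3. Draw $L'$ further examples independently from $\nu_{m_0+\xi'}$.

*Cancellation.* Write the sum of the group as $(L+L')\sigma^g+r^g$. We claim that
$$\mathbb E|r^g|^2\le C\delta^{-3/4}N.\tag{5}$$

By (a) and (b), $FS=Y+o(\sqrt N)$, where each $Y_k$ is a sum of $L$ independent, centered, bounded variables. Thus $\mathbb EY_k^4\le CL^2$ and $\mathbb E|S|^4\le CL^2N^2$. The coordinates in $\hat I$ carry expected squared norm at most $C\delta LN$. Those exceeding $bL'/2$ carry at most $CNL^2/L'^2$, and so does the event that $w$ is too long. Lemma 3 therefore gives $\mathbb E|S+L'\xi'|^2\le C\sqrt L\,N$.

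The fluctuations of the last $L'$ examples contribute at most $CL'N$. By (4), the term $(L+L')(m_0-\sigma^g)$ contributes at most $C\delta^{-1/3}N$. This proves (5).

For $i\in I$ put $z_i=\sum_g\sigma_i^gr^g$. Orthogonality gives
$$\sum_{\mu\ \text{in stage 1}}\sigma_i^\mu\,u\cdot s^\mu=u\cdot z_i\qquad\text{whenever }u_i=0.\tag{6}$$
It also gives $\sum_{i\in I}|z_i|^2\le G\sum_g|r^g|^2$. So with probability at least $2/3$,
$$\sum_{i\in I}|z_i|^2\le C\delta^{1/4}|I|N^2.\tag{7}$$

*Spanning.* Form an $N\times N$ matrix whose rows are the coordinate vectors of the earlier layers, followed by $N_k$ main examples divided by $\sqrt N$.

Consider a main example that is not among the last $\zeta N$ rows. The vectors of $\mathcal L_I$ orthogonal to all previous rows form a space $V$ of dimension at least $\zeta N/2$. Testing against a uniformly random unit vector of $V$, Lemma 4 gives
$$\mathbb P\big(|P_V(m_0+\xi)|^2\le t^2\dim V/2\big)\le20t/b .$$
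By (b), the component of $s-m_0-\xi$ along $P_V(m_0+\xi)$ is $o(\sqrt N)$ in probability. Hence, with probability at least $1-\zeta$, the new row is at distance at least $c_\zeta>0$ from the span of its predecessors.

With probability at least $2/3$, then, $(1-4\zeta)N$ rows have this property. Their singular values $\lambda_j$ satisfy $\sum_j(\lambda_j^2-1-\log\lambda_j^2)\le-2N\log c_\zeta$, and each summand is nonnegative. It follows that
$$\text{all but }5\zeta N\text{ singular values of the matrix are at least }c'_\zeta>0.\tag{8}$$
For each block, fix a realization satisfying (7) and (8).

*What remains undetermined.* Let $R=\{i:|z_i|>\delta^{1/16}N\}$. By (7), $|R|\le\zeta N$. Let $D_k$ be layer $k$ with $R$ removed, and put $D_{K+1}=R$. For $i\in D_k$ let $A_i=D_1\cup\dots\cup D_{k-1}$. Define
$$\|u\|_i=|u_{A_i}|+\frac{\mathbf 1_{i\notin R}}N\sum_{\mu\ \text{in stage 1}}|\sigma_i^\mu\,u\cdot s^\mu| .$$
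Since $|t|=t+2t_-$, equation (6) converts one-sided constraints into two-sided ones:
$$\|u\|_i\le\delta^{1/16}|u|+|u_{A_i}|+2\operatorname{viol}_i(u)\qquad(u_i=0).\tag{9}$$

The set
$$\mathcal D_i=\{u:\ |u|\le1,\ u_i=0,\ \|u\|_i\le2\delta^{1/16}\}$$
is covered by $(C/\zeta)^{8\zeta N}$ balls of radius $2\zeta$. For $i\in R$ this follows from $|R|\le\zeta N$.

For $i\notin R$ and $u\in\mathcal D_i$, delete from the matrix in (8) the coordinate rows in $R$ and the $\zeta N$ examples with the largest $|u\cdot s^\mu|$. The remaining matrix maps $u$ to a vector of length at most $2\delta^{1/16}(1+\zeta^{-1/2})$. For small $\delta$, this places $u$ within $\zeta$ of the span of its singular directions below $c'_\zeta$, including its kernel. That span has dimension at most $7\zeta N$. There are at most $(C/\zeta)^{\zeta N}$ possible deletions, and the covering bound follows.

**Second stage.** Let $\delta'=\delta/\Lambda$, where $\Lambda$ is a large constant depending on $\varepsilon$. Draw $\varepsilon N/\delta$ independent examples from $\nu_{m_0+\xi}$. Each has a uniform set $I$ of size $\delta'N$, uniform signs $\sigma$, and a fresh $\xi$. A site belongs to $n=\varepsilon N/\Lambda$ of these sets on average. Write $\mathbb E_i$ for expectation given $i\in I$.

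*The mean.* Put $d=\mathbb E[s\mid I,\sigma,\xi]-\ell-\xi$, so that $d=m_0-\ell+o(\sqrt N)$.

By (F1) and Chernoff's bound, with probability $1-o(1)$ over $I$ we have $|(FF^T)_{k,\hat I}|^2\le C\delta'$ for every $k\notin\hat I$. Then $(F\ell)_k$ is a Rademacher sum of variance at most $C\delta'$. Lemma 3 gives $\mathbb E_i|m_0-\ell|^2\le CNe^{-c/\delta'}+o(N)$, with constants independent of $\Lambda$. We choose $\Lambda$ so that
$$\mathbb E_i|m_0-\ell|^2+\mathbb E_i|d|^2\le\tau^{10}N .\tag{10}$$
Put $\operatorname{err}_i(u)=\mathbb E_i|u\cdot d|$. For every matrix $U$,
$$\sum_i\operatorname{err}_i(U_i)^2\le\mathbb E|Ud|^2/\delta'\le\|U\|^2\tau^{10}N/\delta'.\tag{11}$$

Let $u_i=0$. Given $I\ni i$, the vector $\sigma_i\xi$ is symmetric and independent of $\sigma$. Also $|\mathbb E_\sigma[\sigma_i\,u\cdot\ell]|\le C\delta^{1/3}|u|$. Two applications of Jensen's inequality give
$$\mathbb E_i(\sigma_i\,u\cdot s)_-\ge\tfrac12\mathbb E_i|u\cdot\xi|-C\delta^{1/3}|u|-\operatorname{err}_i(u).$$

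Let $u^\perp$ be the component of $u$ orthogonal to $B_i$. Then $Fu^\perp$ vanishes at both copies of $i$, so $\mathbb E_i|(Fu^\perp)_{\hat I}|^2\le10\delta|u^\perp|^2$. By (F2), $\mathbb E_i|P_{\mathcal L_I}u|\ge|u^\perp|/2$. Lemma 4 now yields
$$\mathbb E_i(\sigma_i\,u\cdot s)_-\ge c|u^\perp|-C\delta^{1/3}|u|-\operatorname{err}_i(u).\tag{12}$$

*Uniform deviations.* This step follows the small-ball method of Mendelson [17]. For the second-stage examples put $X_\mu=\sigma_i^\mu s^\mu$, and let
$$Z_i=\sup_{u\in\mathcal D_i}\Big|\sum_\mu\big[(u\cdot X_\mu)_--\mathbb E(u\cdot X_\mu)_-\big]\Big| .$$
Symmetrization and contraction [18] give $\mathbb EZ_i\le4\,\mathbb E\sup_{u\in\mathcal D_i}|u\cdot\sum_\mu\epsilon_\mu X_\mu|$, with independent random signs $\epsilon_\mu$.

Condition on which $X_\mu$ are nonzero. There are at most $2n$ of them, except with exponentially small probability. Divide them into batches of size $\eta N$, where $\eta=\sqrt\zeta$. Write $X_\mu=X_\mu'+X_\mu''$, where $X''_\mu$ is the projection on the span of the earlier vectors in the batch.

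By (b), (4) and Lemma 4, $\mathbb E|X''_\mu|^2\le C\eta^{1/3}N$. Thus $\mathbb E|\sum\epsilon_\mu X''_\mu|\le C\eta^{1/6}N$. The $X'_\mu$ are orthogonal within each batch, so for unit $u$ the sum $u\cdot\sum\epsilon_\mu X'_\mu$ is subgaussian with variance at most $CN/\eta$. The covering of $\mathcal D_i$ gives
$$\mathbb EZ_i\le CN\Big(\eta^{1/6}+\sqrt{\zeta\log(1/\zeta)/\eta}+\zeta\Big)\le C\zeta^{1/12}N .$$

We use the following variance bound [18, Chapter 11]. If $Z$ is the supremum of a centered i.i.d. empirical process with summands bounded by $D$, and each sum has variance at most $v$, then $\operatorname{Var}Z\le2D\,\mathbb EZ+v$.

Here $D\le\sqrt N$. Write $s=(s-m_0-\xi)+\xi+\ell+(m_0-\ell)$. By (b), Lemma 4 and (10), $\mathbb E_i(u\cdot s)^2\le C\tau^{10}N$ for unit $u$. Hence $\operatorname{Var}Z_i\le C\tau^{10}N^2$.

From here on, $\lesssim$ hides a factor $\delta^{-C}$. By Chebyshev's inequality, we can fix a realization in which $Z_i\le C\zeta^{1/12}N$ outside an exceptional set $E$ with $|E|\lesssim\tau^{10}N$. We may also require that each site lies in at most $3N$ sets $I_\mu$ over both stages.

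For $i\notin E$ and $u_i=0$, we conclude that
$$|u^\perp|\le C\zeta^{1/12}|u|+C\delta^{-1/16}\big(|u_{A_i}|+\operatorname{viol}_i(u)+\operatorname{err}_i(u)\big).\tag{13}$$
If $u/|u|\in\mathcal D_i$, this follows from (12) and the bound on $Z_i$. Otherwise it follows from (9).

**Proof of Theorem 2.** Let $J$ be consistent with the training set, normalized so that $\|J\|=1$. Each $s^\mu$ is within $o(N)$ flips of an MS of $J$, so $\sum_i(s_i^\mu(Js^\mu)_i)_-=o(N)$. Together with (a), this shows that the numbers
$$f_i=\frac1N\sum_{\mu:\,i\in I_\mu}\Big[(s_i^\mu(Js^\mu)_i)_-+|h_i(s^\mu)-\bar h_i^\mu|\Big]$$
have sum $o(N)$, uniformly in $J$. For $|a|\le2$,
$$\operatorname{viol}_i(J_i-aB_i)\le9\tau a_++2f_i.\tag{14}$$

Add to $E$ the $o(N)$ sites with $f_i>\tau^5$. Add also those with $|(B_i)_{D_1}|^2<1/(4K)$, of which there are $o(N)$ by (F1). For a matrix $U$ of bounded norm, put
$$\beta_i(U)=\operatorname{err}_i(U_i)+\tau^5+\mathbf 1_{i\in E}.$$
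By (11), $\sum_i\beta_i(U)^2\lesssim\tau^{10}N$.

*The first layer.* Write $J_i=a_iB_i+U_i$ with $U_i\perp B_i$. Then $|a_i|\le2$ and $\|U\|\le7$. For $i\in D_1$ the set $A_i$ is empty, so (13) and (14) give
$$|U_i|\lesssim\tau(a_i)_++\beta_i(U).$$

Each such site lies in at least $N$ first-stage sets. If $a_i<0$, then (6) and $\bar h_i^\mu\ge\tau$ give
$$N(\tau|a_i|-2f_i)\le U_i\cdot z_i\le N|U_i| .$$
Thus $(a_i)_-\lesssim\beta_i(U)/\tau$ on $D_1$.

By symmetry of $J$, $(a_j-a_i)B_{ij}=U_{ij}-U_{ji}$. Therefore $\sum_{i,j\in D_1}(a_i-a_j)^2B_{ij}^2\lesssim\tau^2N$. By (F1), replacing $B_{ij}^2$ by $1/N$ changes this sum by $o(N)$.

The mean $\bar a$ of the $a_i$ over $D_1$ thus satisfies $\sum_{D_1}(a_i-\bar a)^2\lesssim\tau^2N$ and $\bar a_-\lesssim\tau^4$. With $\Delta=J-\bar a_+B$, we obtain
$$\sum_{i\in D_1}|\Delta_i|^2\lesssim\tau^2N .$$

*The other layers.* For $i\notin D_1\cup E$, restriction to $D_1\subset A_i$ controls the component of $\Delta_i$ along $B_i$. Precisely,
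$$|\Delta_i|\le C\big(|\Delta_i^\perp|+|(\Delta_i)_{A_i}|\big).$$
Choose $\zeta$ small enough to absorb the first term of (13). Then for all $i\notin D_1$,
$$|\Delta_i|\lesssim|(\Delta_i)_{A_i}|+\tau+\beta_i(\Delta).$$
Since $\Delta$ is symmetric, the sum of $|(\Delta_i)_{A_i}|^2$ over $D_k$ is at most the sum of $|\Delta_j|^2$ over $D_1\cup\dots\cup D_{k-1}$. Induction over the $K+1$ sets gives
$$\|J-\bar a_+B\|_F^2\lesssim\tau^2N .$$

If $\|\Delta\|_F\le\|J\|_F/2$, then $\bar a_+^2\ge1/(5\kappa(J))$. Row $i$ contributes at most $2|\Delta_i|^2/(\bar a_+|B_i|)^2$ to $N(1-\rho)$. Hence
$$1-\rho\lesssim\kappa(J)\tau^2 .$$
If instead $\|\Delta\|_F>\|J\|_F/2$, then $1\lesssim\kappa(J)\tau^2$, and the same bound is trivial.

*The number of examples.* For small $\delta$, a block in layer $k$ uses at most $(1+\varepsilon)N_k$ examples. The total is at most
$$\frac{1+\varepsilon}{K\delta}\sum_kN_k+\frac{\varepsilon N}\delta\le\frac{(1+5\varepsilon)N}{2\delta}.$$
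Given a large $\alpha$, let $1/\delta$ be the largest multiple of $K$ not exceeding $2\alpha/(1+5\varepsilon)$. Then
$$1-\rho\le\kappa(J)\,\alpha^{C}\exp\Big[-\frac{4(\Sigma-\varepsilon)}{1+5\varepsilon}\,\alpha\Big].$$
Since $\varepsilon$ is arbitrary, the theorem follows. ∎

## 6 Conclusion

For the Gaussian spin glass, the complexity has a second meaning. At high precision, $\Sigma N$ is the amount of information about the couplings that one metastable state can convey. All of it, to leading order, can be delivered through the stability inequalities themselves.

Several questions remain. The proofs do not treat the $\pm1$ teacher of [2], and Theorem 1 uses the continuity of the couplings. We have not shown that the factor $\kappa(J)$ can be removed, or that the examples can be found efficiently. For states reached by relaxation, Theorem 1 gives only a lower bound, and their optimal learning curve may be much slower.

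## References

[1] I. Kanter and R. Gotesdyner, *Phys. Rev. Lett.* **72** (1994) 2678.

[2] S. M. Kuva, O. Kinouchi and N. Caticha, *Learning a spin glass: determining Hamiltonians from metastable states*, arXiv:cond-mat/9712177.

[3] J. Berg, arXiv:1611.04281.

[4] L. Bachschmid-Romano and M. Opper, arXiv:1705.05403.

[5] A. Jayakumar, A. Y. Lokhov, S. Misra and M. Vuffray, arXiv:2410.13800.

[6] W. Kinzel and P. Ruján, *Europhys. Lett.* **13** (1990) 473.

[7] O. Kinouchi and N. Caticha, *J. Phys. A* **25** (1992) 6243.

[8] B. Sorscher, R. Geirhos, S. Shekhar, S. Ganguli and A. S. Morcos, arXiv:2206.14486.

[9] F. Tanaka and S. F. Edwards, *J. Phys. F* **10** (1980) 2769; A. J. Bray and M. A. Moore, *J. Phys. C* **13** (1980) L469.

[10] L. Addario-Berry, L. Devroye, G. Lugosi and R. I. Oliveira, arXiv:1712.07775.

[11] S. A. Goldman and M. J. Kearns, *J. Comput. Syst. Sci.* **50** (1995) 20.

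[12] B. McKenna and Q. Wu, arXiv:2611.08374.

[13] Y. Dandi, D. Gamarnik and L. Zdeborová, arXiv:2305.03591.

[14] D. Minzer, A. Sah and M. Sawhney, *On perfectly friendly bisections of random graphs*, arXiv:2305.03543.

[15] E. Subag, *Free energy landscapes in spherical spin glasses*, arXiv:1804.10576. See also W.-K. Chen, D. Panchenko and E. Subag, arXiv:1812.05066.

[16] E. J. Candès and T. Tao, *IEEE Trans. Inf. Theory* **51** (2005) 4203.

[17] S. Mendelson, *J. ACM* **62** (2015) 21.

[18] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.
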